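# Optimal Stationary Density Estimation by Resampling Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic recursion with an unknown shock density can be simulated by resampling its shocks, as in filtered historical simulation. For recursions that contract on average and satisfy smoothness, ergodicity and nondegeneracy conditions, we prove that the stationary law of this discrete simulation has a density with probability tending to one. With known dynamics and a further integrability condition, $\sqrt n$ times its $L_1$ risk converges to the local asymptotic minimax bound, whether that bound is finite or infinite. For this class we thus obtain a necessary and sufficient condition for the parametric rate. Among strictly stationary GARCH models with positive coefficients and a regular shock density, the condition holds for every order except ARCH(1). There the optimal rate is $\sqrt{\log n/n}$, and resampling attains it. Under additional regularity, these rates survive the use of a discretized $\sqrt n$-consistent parameter estimate.

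## 1. Introduction

A dynamic model can sometimes be used to estimate the stationary density of a time series much faster than a kernel method would. We ask when this is possible if the distribution of the shocks is unknown, and what the best estimator is.

The target $Y_t$ and the state $X_t$ are taken to satisfy

$$Y_t=G(X_{t-1},\eta_t,\theta),\qquad X_t=H(X_{t-1},\eta_t,\theta)\tag{1}$$

where $\{\eta_t\}$ is IID with density $\psi$. We write $f$ for the stationary density of $Y_t$ and $\phi$ for the stationary law of $X_t$. Liao and Stachurski (2011) estimate $f$ by simulating the fitted model and averaging the conditional density of $Y_t$. Both steps require $\psi$ to be known up to a finite parameter. Here $\psi$ is unknown, but the shocks can be recovered from the data once $\theta$ is given. The procedure is:

1. Estimate $\theta$ and compute the $n$ residuals.
2. Run (1) with shocks drawn uniformly from these residuals.
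3. Return the stationary law $\hat f$ of the simulated target.

For GARCH models, steps 1 and 2 are the filtered historical simulation of Barone-Adesi et al. (1999). Nothing is smoothed. Every simulated transition is discrete, and such chains can fail to mix and can have singular stationary laws (Andrews, 1984). It is therefore not clear that $\hat f$ is a density at all.

Section 2 shows that it is, with high probability, for nondegenerate recursions that contract on average. The maps need not be additive in the shock, invertible, or individually contracting. When $\theta$ is known and conditional densities satisfy an integrability condition, we prove that

$$\sqrt n\,\mathbb E\|\hat f-f\|_1\to\sqrt{2/\pi}\,V$$

for an explicit $V\in[0,\infty]$, and that no estimator has a smaller local minimax limit. So, within this class, if any estimator achieves the parametric rate locally uniformly, then resampling achieves it with the best constant.

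Root-$n$ density estimation from independent components goes back to Frees (1994); see also Giné and Mason (2007). For time series, Zhao (2010) works with a known shock density. Schick and Wefelmeyer (2007), Kim et al. (2015) and Delaigle et al. (2016) allow an unknown one in particular models.

Two papers are closest to ours. Truquet (2019) proves root-$n$ consistency of a kernel estimator in location-scale models under a square integrability condition. For GARCH models his result covers compact intervals that exclude the origin. Schick and Wefelmeyer (2023) obtain an $L_1$-efficient kernel plug-in estimator for the linear AR(1) model, including efficiency with an estimated coefficient. Our results cover general recursions and the whole sample space, use no bandwidth, and give lower bounds for all estimators. The rate $\sqrt{\log n/n}$ was found for a particular estimator of the density of a sum of squares by Schick and Wefelmeyer (2009).

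The proofs borrow the $L_2$ transversality method of Peres and Solomyak (1996), and Tsujii's (2001) idea of absorbing nontransversal pairs of words in a recursive inequality. Peres et al. (2006) treat average contraction with fresh errors along each path, whereas our chain reuses the same $n$ shocks forever. The use of U-statistics of growing order follows Schick and Wefelmeyer (2004).

Section 2 gives the main results, section 3 treats estimated parameters, section 4 gives applications, and section 5 contains the proofs.

## 2. Existence, Asymptotic Normality and Optimality

In this section $\theta$ is known and suppressed, and the data are $X_0,\eta_1,\dots,\eta_n$. Shocks lie in $\mathbb R^r$, the target lies in a euclidean space, and the state space $\mathbb X\subset\mathbb R^d$ is closed and convex with nonempty interior. The symbol $|\cdot|$ is the maximum norm. For signed measures, $\|\cdot\|_1$ is the total variation norm.

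Let $H_z:=H(\cdot,z)$, and let $T_z\mu$ be the image of a measure $\mu$ under $H_z$. The true and resampled transition operators are

$$P:=\int T_z\,\psi(z)dz,\qquad \hat P:=\frac1n\sum_{i=1}^nT_{\eta_i}$$

Below, $\alpha,c,C$ are positive constants and $\ell$ is a positive integer.

**Assumption 2.1.** $\mathbb E|\eta_1|^\alpha<\infty$ and $\|\psi(\cdot+v)-\psi\|_1\le C|v|^\alpha$ for all $v$.

**Assumption 2.2.**

1. $H$ is locally Lipschitz, with $|D_xH|\le C(1+|z|)^C$ and $|H|+|D_zH|\le C(1+|x|+|z|)^C$.
2. The map $H_{z_\ell}\circ\dots\circ H_{z_1}$ has Lipschitz constant at most $L(z_1,\dots,z_\ell)$, where $L$ is continuous, has polynomial growth, and satisfies $\mathbb E\log L(\eta_1,\dots,\eta_\ell)<0$.
3. $\|P^k\delta_x-\phi\|_1\le Ce^{-ck}(1+|x|^\alpha)$ for all $x$ and $k$.

The first two parts give a unique stationary law $\phi$ (Diaconis and Freedman, 1999). Expectations involving $X_t$ refer to the stationary process.

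**Assumption 2.3.**

1. $H$ is $C^2$ outside a closed, possibly empty, set $\Sigma$. Its second derivatives have polynomial growth, and $\mathbb E\operatorname{dist}((X_0,\eta_1),\Sigma)^{-\alpha}<\infty$.
2. Some fixed $d\times d$ minor $\Delta$ of $\partial X_\ell/\partial(\eta_1,\dots,\eta_\ell)$ satisfies $\mathbb E|\Delta|^{-\alpha}<\infty$.
3. There is a Lipschitz function $j\colon\mathbb R^r\to[0,1]$ with $\mathbb E j(\eta_1)^{-\alpha}<\infty$ and $j(z)\operatorname{Leb}(H_z^{-1}E)\le\operatorname{Leb}(E)$ for all Borel $E$.
4. For almost every $z$, preimages of null sets under $G(\cdot,z)$ are null.

Part 2 says that $\ell$ shocks can move the state in every direction. Part 3 allows kinks, and allows the Jacobian to vanish at particular shock values. It excludes critical points in the state variable for a typical shock.

**Theorem 2.1.** *Let assumptions 2.1–2.3 hold and let $K:=\lceil\log^2n\rceil$. With probability $1-O(n^{-1}\log^7n)$, the operator $\hat P$ has a unique stationary law $\hat\phi$, and both $\hat\phi$ and $\hat f$ are absolutely continuous. Moreover,*

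$$\mathbb E\|\hat\phi-\hat P^K\phi\|_1=O(n^{-1}\log^7n)\tag{2}$$

On the exceptional event, $\hat\phi$ and $\hat f$ are set equal to arbitrary fixed densities.

For a random function $h$ on the target space, define

$$[h]_p:=\int\big(\mathbb E|h(y)|^p\big)^{1/p}dy$$

For finite $S\subset\{0,1,\dots\}$, let $f_S$ be the conditional density of $Y_0$ given $\{\eta_{-k}:k\in S\}$. These densities exist under the assumptions above. Put

$$\chi_k(z):=f_{\{k\}}(\cdot\mid\eta_{-k}=z)-f,\qquad\chi:=\sum_{k\ge0}\chi_k,\qquad V:=[\chi(\eta_1)]_2$$

The series converges in $[\cdot]_1$, because assumption 2.2(3) gives

$$[\chi_k]_1\le Ce^{-ck}\tag{3}$$

**Assumption 2.4.** For some $p\in(4/3,2]$, we have $[f_S]_p\le C^{|S|+1}$ for all finite $S$.

Since $p$ may be less than two, this assumption permits $V=\infty$.

**Theorem 2.2.** *If assumptions 2.1–2.4 hold, then, for some $c>0$,*

$$\mathbb E\Big\|\hat f-f-\frac1n\sum_{t=1}^n\chi(\eta_t)\Big\|_1=O(n^{-1/2-c})\tag{4}$$

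*and $\sqrt n\,\mathbb E\|\hat f-f\|_1\to\sqrt{2/\pi}\,V\in[0,\infty]$. If $V<\infty$, then $\sqrt n(\hat f-f)$ converges in distribution in $L_1$ to a centered Gaussian with the covariance of $\chi(\eta_1)$.*

To describe optimality, let $a$ be bounded with $\mathbb Ea(\eta_1)=0$. Let $f_{n,a}$ and $\mathbb E_{n,a}$ refer to the stationary model with shock density $\psi(1+a/\sqrt n)$.

**Theorem 2.3.** *Let assumptions 2.1 and 2.2 hold, and suppose that the densities $f_{\{k\}}$ exist. Every sequence of estimators $\tilde f_n$ satisfies*

$$\sup_F\ \liminf_{n\to\infty}\ \max_{a\in F}\ \sqrt n\,\mathbb E_{n,a}\|\tilde f_n-f_{n,a}\|_1\ \ge\ \sqrt{2/\pi}\,V\tag{5}$$

*where $F$ ranges over finite sets of such functions. If assumptions 2.3 and 2.4 also hold, then $\hat f$ attains equality.*

Thus, under assumptions 2.1–2.4, the parametric rate is attainable in this sense if and only if $V<\infty$.

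## 3. Known vs Estimated Parameters

The lower bound (5) remains valid when $\theta$ is unknown. For the upper bound, let $\theta_0$ be the true value and let $\eta_t(\theta)$ be the residuals computed at $\theta$. Let $f_\theta$ and $\chi_\theta$ refer to the model with parameter $\theta$ and shock density $\psi$.

**Assumption 3.1.**

1. Assumptions 2.1–2.4 hold near $\theta_0$, with the same constants and the same $L$ and $j$. At $\theta_0$, the map $\theta\mapsto f_\theta$ is differentiable in $L_1$ and $V<\infty$. Also, $[\chi_\theta-\chi]_2\to0$ as $\theta\to\theta_0$.
2. For every deterministic sequence $\theta_n=\theta_0+O(n^{-1/2})$, the law of $\{\eta_t(\theta_n)\}_{t\le n}$ is contiguous with respect to that of $\{\eta_t\}_{t\le n}$. There is a centered square integrable vector $s(\eta_1)$ such that, for all these sequences and all smooth compactly supported $a$,
$$\frac1n\sum_{t=1}^n\{a(\eta_t(\theta_n))-a(\eta_t)\}=\mathbb E[as]^\top(\theta_n-\theta_0)+o_P(n^{-1/2})$$

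**Theorem 3.1.** *Let assumption 3.1 hold. Let $\hat\theta_n$ be $\sqrt n$-consistent and rounded to a grid of mesh $\tau/\sqrt n$, for any fixed $\tau>0$. Then the estimator built from $\hat\theta_n$ and its residuals is absolutely continuous with probability tending to one, and, in $L_1$,*

$$\hat f-f=\frac1n\sum_{t=1}^n\chi(\eta_t)+\big(D_\theta f+\mathbb E[\chi s]\big)^\top(\hat\theta_n-\theta_0)+o_P(n^{-1/2})$$

The rounding is Le Cam's discretization device. We claim optimality of the constant only for known $\theta$.

## 4. Applications

**4.1. GARCH models.** Consider

$$Y_t=\sigma_t\eta_t,\qquad\sigma_t^2=\omega+\sum_{i=1}^{d_1}a_iY_{t-i}^2+\sum_{i=1}^{d_2}b_i\sigma_{t-i}^2$$

with $d_1\ge1$, $d_2\ge0$ and all displayed coefficients positive. Suppose that a strictly stationary solution exists, that $\mathbb E|\eta_1|^\alpha<\infty$ for some $\alpha>0$, and that $\psi$ is absolutely continuous with $\int(1+|z|)|\psi'(z)|dz<\infty$. The variance of $Y_t$ may be infinite.

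When $\psi(0)>0$, fix $\delta>0$ with $\psi\ge2\delta$ on $[-2\delta,2\delta]$. For an integer $k\ge1$, let $\Psi_k$ contain the densities $\psi+h$, where $h$ is odd, vanishes outside this interval, and has derivatives of orders $0,\dots,k$ bounded by $\delta$.

**Theorem 4.1.** *Under the conditions of the first paragraph above, the following statements hold.*

1. *Assumptions 2.1–2.4 are satisfied. Unless the model is ARCH(1), $V<\infty$.*
2. *For ARCH(1) with $\psi(0)>0$, we have $V=\infty$. For every $k$ there are $c,C>0$ such that, for large $n$,*
$$c\sqrt{\frac{\log n}n}\le\inf_{\tilde f_n}\sup_{\Psi_k}\mathbb E\|\tilde f_n-f\|_1\le\sup_{\Psi_k}\mathbb E\|\hat f-f\|_1\le C\sqrt{\frac{\log n}n}$$
3. *Suppose also that $\psi>0$, and that the density $\psi_x$ of $e^x\eta_1$ satisfies $\int\psi_x^2/\psi\le1+Cx^2$ for small $|x|$. Compute residuals from fixed initial values, and take $\hat\theta_n$ as in theorem 3.1. Then that theorem applies unless the model is ARCH(1). For ARCH(1), $\|\hat f-f\|_1=O_P(\sqrt{\log n/n})$.*

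Gaussian and Student shock densities meet all these requirements.

**4.2. Threshold and smooth autoregressions.** Let $Y_t=m(Y_{t-1})+\eta_t$ be scalar, where $m$ is known and has Lipschitz constant less than one. Let $\psi$ be positive and absolutely continuous, with integrable derivative and finite variance.

**Theorem 4.2.**

1. *If $m$ has finitely many $C^2$ pieces, with $m''$ bounded and $\inf|m'|>0$, then assumptions 2.1–2.4 hold and $V<\infty$.*
2. *If $m$ is $C^2$ and $m'$ has a finite nonempty zero set, then theorem 2.3 applies with $V=\infty$.*

The threshold model $m(y)=\theta|y|$ with $0<|\theta|<1$, one of the examples of Liao and Stachurski, therefore keeps the parametric rate when $\psi$ is unknown. Replacing its kink by a smooth minimum makes that rate impossible. In case 2 we prove only the lower bound.

## 5. Proofs

Constants $c$ and $C$ may change from line to line, and $n$ is large. The assumptions remain true when $\alpha$ is decreased.

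**5.1. Preliminaries.** Let $\bar L$ be the supremum of $L$ over a ball of radius $\varepsilon_0$ around its argument. We can fix a sufficiently small $\beta>0$, and then $\varepsilon_0>0$ and $\lambda<1$, with $\mathbb E\bar L^\beta<\lambda$. Call a shock law $\nu$ *stable* if

$$\int\bar L^\beta d\nu^{\otimes\ell}\le\lambda\quad\text{and}\quad\int|z|^{\alpha/2}d\nu\le1+\mathbb E|\eta_1|^{\alpha/2}$$

**Lemma 5.1.** *Let $\{\zeta_t\}$ be IID with a stable law, and let $x_0$ be independent of it with $\mathbb E|x_0|^\beta\le C$. Consider the paths $x_t=H(x_{t-1},z_t)$ with $\sup_t|z_t-\zeta_t|\le\varepsilon_0$. Let $N_t$ be the supremum of $|x_t|$ over these paths, plus the Lipschitz constant of $\{z_s\}\mapsto x_t$. Then $\sup_t\mathbb EN_t^c\le C$. Moreover, for some $c_0>0$, all the maps $x_0\mapsto x_t$ are $e^{-2c_0t}$-Lipschitz with probability at least $1-Ce^{-ct}$.*

*Proof.* Over $\ell$ steps we have $|x_{t+\ell}|\le\bar L|x_t|+R$ and

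$$|x_{t+\ell}-x'_{t+\ell}|\le\bar L|x_t-x_t'|+R(1+|x_t'|)^C\sup_s|z_s-z_s'|$$

Here $C\ge1$, and $\bar L$ and $R$ are functions of $\zeta_{t+1},\dots,\zeta_{t+\ell}$ with polynomial growth. Take suprema, raise the first inequality to the power $\beta$ and the second to the power $\beta/C$, and take expectations. Both resulting recursions have coefficient less than one, which bounds the moments. The last claim follows from Markov's inequality for a product of independent copies of $\bar L^\beta$. Assumption 2.2(1) handles an incomplete final block. □

The same estimates show that, for a stable shock law, the stationary law is unique, attracts all initial laws weakly, and has $\beta$-th moment at most $C$.

By assumption 2.3(3), $T_z$ has norm at most $1/j(z)$ on $L_\infty$. Its norm on $L_1$ is one, so

$$\|T_z\|_{L_2\to L_2}\le j(z)^{-1/2}\tag{6}$$

Let $g_0$ be uniform on a ball in $\mathbb X$. For a suitable $C$, Markov's inequality gives $\prod_{t\le K}j(\eta_t)\ge e^{-CK}$ with probability at least $1-e^{-K}$. Hence $P^Kg_0$ is within $e^{-K}$ in $L_1$ of a function bounded by $Ce^{CK}$. By assumption 2.2(3), $\phi$ is therefore absolutely continuous, and, after enlarging $C$,

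$$\int\phi\,\mathbb 1\{\phi>e^{CK}\}\le Ce^{-cK}\tag{7}$$

**5.2. A flattening inequality.** Set $J:=\lfloor\kappa K\rfloor$ and $\varepsilon:=e^{-bJ}$. The constant $b$ will be chosen large, and then $\kappa$ small. Constants in $O(J)$ do not depend on $\kappa$.

Let $\bar\eta_i$ be IID with density $\psi$, and let $u_i$ be independent and uniform on $[-1,1]^r$. By assumption 2.1, the law of $\{\bar\eta_i+\varepsilon u_i\}_{i\le n}$ is within $Cn\varepsilon^\alpha=o(1/n)$ of the law of the sample. We may therefore take

$$\eta_i=\bar\eta_i+\varepsilon u_i$$

By Chebyshev's inequality for averages and V-statistics, with probability $1-O(1/n)$ the empirical law of $\bar\eta$ is stable and $n^{-1}\sum_ij(\bar\eta_i)^{-\alpha/2}\le C$. Condition on such a $\bar\eta$. Then $|\bar\eta_i|\le n^C$ and $j(\bar\eta_i)\ge n^{-C}$, so $j(\eta_i)\ge j(\bar\eta_i)/2$. For every $u$, the resampled chain contracts on average and has a unique attracting stationary law.

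For a word $w\in\{1,\dots,n\}^K$, let $x_s(x,u)$ be the state reached from $x$ with shocks $\eta_{w_1},\dots,\eta_{w_s}$. Let $T_w$ be the image operator for the whole word. Divide its last $\ell J$ letters into $J$ *segments* of length $\ell$. Call $w$ *good* if:

- **(G1)** Its letters are distinct.
- **(G2)** For all $u$ and $K/2\le s\le K$, the map $x_s(\cdot,u)$ is $e^{-c_0K}$-Lipschitz.
- **(G3)** The product of $j(\bar\eta_{w_s})$ is at least $e^{-CK}$ over all letters, and at least $e^{-CJ}$ over the last $\ell J$.
- **(G4)** For some $x^\circ$, all $u$ and $0\le s\le K$, we have $|x_s(x^\circ,0)|\le e^J$ and $|x_s(x^\circ,u)-x_s(x^\circ,0)|\le\varepsilon e^J$. Along the path with $u=0$, the distance to $\Sigma$ is at least $e^{-J}$, and $|\Delta|\ge e^{-J}$ on every segment.

Goodness depends on $\bar\eta$ but not on $u$. Let $\pi_n$ be the fraction of words that are not good. Before conditioning, a word with distinct letters has IID shocks, and drawing $x^\circ$ from $\phi$ makes its path stationary. Lemma 5.1, assumption 2.3 and Markov's inequality therefore give

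$$\mathbb E\pi_n\le K^2/n+CKe^{-cJ}\le CK^2/n\tag{8}$$

Put $Q:=n^{-K}\sum_{w\text{ good}}T_w$. For a family of densities $\rho=\{\rho^u\}$, write $\|\rho\|_*^2:=\mathbb E_u\|\rho^u\|_2^2$. Call the family *tame* if $\sup_u\|\rho^u\|_2<\infty$ and $\rho^u$ is the image of a fixed subprobability measure under a map $\xi\mapsto x(\xi,u)$, where every $x(\xi,\cdot)$ is bounded by $e^J$ and is $e^J$-Lipschitz. A tame family may depend on all the shocks used by $Q$.

**Lemma 5.2.** *For every fixed $\gamma>0$ and all large $n$, tame families of equal mass satisfy*

$$\|Q(\rho-\rho')\|_*\le e^{-c_0K/6}+e^{-\gamma K}\|\rho-\rho'\|_*$$

*Proof.* Expand the square of the left side over pairs $(w,w')$. Call a pair *separated* if each word has a segment containing no letter of the other word. The other pairs form a fraction at most $2(\ell K/n)^J$ of all pairs. By (6) and (G3), $\|T_w\|_{L_2\to L_2}\le e^{CK}$ for good $w$. Since $J\log n/K\to\infty$, these pairs contribute at most $e^{-2\gamma K}\|\rho-\rho'\|_*^2$.

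Fix a separated pair and one such segment in each word. Let $v,v'\in[-1,1]^d$ be the coordinates of $u$ corresponding to the minor $\Delta$ on these segments. Fix all other coordinates of $u$. By (G1) and separation, $v$ and $v'$ enter no other step of either word.

Suppose the segment of $w$ starts after step $s$. For small $\kappa$ we have $s\ge K/2$. Let $\Phi(y,v)$ be the state at its end when the state at its start is $y$. Set $y^\circ:=x_s(x^\circ,u)$, which does not depend on $(v,v')$, and $\Theta(v):=\Phi(y^\circ,v)$.

By (G4), there is a $C_1$, independent of $b$ and $\kappa$, with the following properties. The $\ell$-step map is $C^2$ within distance $e^{-C_1J}$ of the reference state and shocks at $u=0$. Its first two derivatives are bounded there by $e^{C_1J}$. The matrix $D$ of the minor at that point has $|D^{-1}|\le e^{C_1J}$.

Take $b=2C_1+3$. Then $(\varepsilon D)^{-1}D_v\Theta=I+o(1)$ on $[-2,2]^d$. Thus $\Theta$ is injective there, and the first two derivatives of its inverse are $e^{O(J)}$.

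Now start the word at a point $x(\xi,u)$ from either family. By (G2), the state $y$ before the segment is within $2e^{J-c_0K}$ of $y^\circ$ and is $e^{J-c_0K}$-Lipschitz in $(v,v')$. Consequently

$$\tilde v:=\Theta^{-1}(\Phi(y,v))$$

is well defined, and $\tilde v-v$ has supremum and Lipschitz constant at most $\delta:=e^{O(J)-c_0K}$. Define $\tilde v'$ in the same way, starting $w'$ at a point from either family.

The map $(v,v')\mapsto(\tilde v,\tilde v')$ is injective and changes volumes by a factor $1+O(\delta)$. Its image lies in $[-1-\delta,1+\delta]^{2d}$ and, by the contraction mapping theorem, contains $[-1+\delta,1-\delta]^{2d}$. Under uniform $(v,v')$, the joint law of the endpoints of the two words therefore lies between

$$(1-C\delta)\,\mu_-\otimes\mu_-'\quad\text{and}\quad(1+C\delta)\,\mu_+\otimes\mu_+'\tag{9}$$

Here $\mu_\pm$ is the image of $2^{-d}$ times Lebesgue measure on the cube of radius $1\pm\delta$, under $\Theta$ followed by the rest of $w$. The measures $\mu'_\pm$ are defined likewise. None of them depends on the starting points. By (6) and (G3),

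$$\|\mu_\pm\|_2\le e^{O(J)},\qquad\|\mu_+-\mu_-\|_2\le e^{O(J)}\delta^{1/2}$$

and the same holds for $\mu'_\pm$.

Let $k$ be a smooth compactly supported probability density. The inner product $\langle k*\mu,k*\mu'\rangle$ is the integral of a nonnegative function against $\mu\otimes\mu'$. Integrate (9) over the starting points. Because the masses are equal, the four quantities

$$\mathbb E_{v,v'}\langle k*T_w\rho_1,\,k*T_{w'}\rho_2\rangle,\qquad\rho_1,\rho_2\in\{\rho,\rho'\}$$

lie in a common interval of length $e^{O(J)}\delta^{1/2}$. Their alternating sum is at most twice this length. Letting $k$ run through an approximate identity gives, for small $\kappa$,

$$\mathbb E_{v,v'}\langle T_w(\rho-\rho'),T_{w'}(\rho-\rho')\rangle\le e^{-c_0K/3}$$

Averaging over the remaining coordinates and over pairs completes the proof. □

**5.3. Proof of theorem 2.1.** Bad words occur infinitely often along a path, so they cannot simply be discarded. We reduce the weight of a path after each bad block and restore it gradually after good ones.

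Let $g$ be $\phi$ conditioned on $\{|x|\le e^J,\ \phi(x)\le e^{CK}\}$. By (7), $\|g-\phi\|_1\le1/n$ and $g\le2\phi$. Run the resampled chain $X_t^*(u)$ from $g$, using the same initial point and letters for every $u$.

Call its $k$-th block of $K$ steps good if the word is good and $u\mapsto X^*_{(k-1)K}(u)$ is bounded by $e^J$ and $e^J$-Lipschitz. This event does not depend on $u$. By lemma 5.1, each block is bad with conditional probability at most $\bar\pi:=\pi_n+1/n$.

By (6), there is an integer $M=O(K\log n)$ with $2^{-M}\|\hat P^K\|_{L_2\to L_2}\le1/4$ for all $u$. Set $\Lambda_0:=0$ and

$$\Lambda_k:=\begin{cases}(\Lambda_{k-1}-1)^+&\text{if block }k\text{ is good}\\ \Lambda_{k-1}+M&\text{otherwise}\end{cases}$$

Then $\Lambda_k-\Lambda_{k-1}\le-\mathbb 1\{\Lambda_{k-1}>0\}+(M+1)\mathbb 1\{\text{block }k\text{ is bad}\}$. Summing and using $\Lambda_N\ge0$ yields

$$\frac1N\sum_{k=1}^N\mathbb P(\Lambda_{k-1}>0)\le(M+1)\bar\pi\tag{10}$$

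Let $\rho_k$ be the law of $X^*_{kK}(u)$ weighted by $2^{-\Lambda_k}$. The paths whose $k$-th block is good contribute $Q\rho_k'$, where $\rho_k'$ is tame and $\rho_k'\le2\rho_{k-1}$. Hence

$$\rho_k\le Q\rho_k'+2^{-M}\hat P^K\rho_{k-1}$$

Let $m_k$ be the mass of $\rho_k'$. Lemma 5.2 gives

$$\|Q\rho_k'-m_kQg\|_*\le e^{-c_0K/6}+e^{-\gamma K}\big(2\|\rho_{k-1}\|_*+\|g\|_2\big)\tag{11}$$

Since $\|g\|_2+\|Qg\|_*\le e^{CK}$, taking $\gamma=1$ yields $\|\rho_k\|_*\le\frac12\|\rho_{k-1}\|_*+e^{CK}$. Thus $\sup_k\|\rho_k\|_*\le2e^{CK}$.

Now take $\gamma$ large. The left side of (11) is then at most $2e^{-c_0K/6}$ for all $k$. Both measures there are supported in $\{|x|\le2e^J\}$. For small $\kappa$, their expected $L_1$ distance is therefore at most $1/n$.

These measures are dominated by $\hat P^{kK}g$ and $\hat P^Kg$ respectively. Their common mass is at least $\mathbb P(\Lambda_{k-1}=0)-\bar\pi$. By (10),

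$$\frac1N\sum_{k=1}^N\mathbb E_u\|\hat P^{kK}g-\hat P^Kg\|_1\le2(M+2)\bar\pi+\frac1n$$

As $k\to\infty$, $\hat P^{kK}g\to\hat\phi$ weakly. By lower semicontinuity of total variation and Fatou's lemma, the same bound holds for $\mathbb E_u\|\hat\phi-\hat P^Kg\|_1$. Averaging over $\bar\eta$ and using (8) gives (2).

Finally, let $\phi_{ac}$ be the absolutely continuous part of $\hat\phi$. Then $\hat P\phi_{ac}$ is absolutely continuous and dominated by $\hat\phi$, so $\hat P\phi_{ac}\le\phi_{ac}$. The masses agree, so $\phi_{ac}$ is invariant. By uniqueness, $\hat\phi$ is either absolutely continuous or singular. If it is singular, the distance in (2) equals two, so this case has probability $O(n^{-1}\log^7n)$. Assumption 2.3(4) transfers absolute continuity to $\hat f$. □

**5.4. Proof of theorem 2.2.** By (2), up to an expected $L_1$ error $O(n^{-1}\log^7n)$, the estimator is the average of

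$$f_{\{0,\dots,K\}}(\cdot\mid\eta_{i_0},\dots,\eta_{i_K})$$

over all indices. Restricting to distinct indices costs $O(K^2/n)$. Use the Hoeffding decomposition

$$f_{\{0,\dots,K\}}=\sum_{S\subset\{0,\dots,K\}}\chi_S,\qquad\chi_S:=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f_{S'}$$

The empty set contributes $f$. By (3), the singletons contribute $n^{-1}\sum_t\chi(\eta_t)$, up to $O(e^{-cK})$.

Each remaining $\chi_S$ is centered in every argument, and $[\chi_S]_p\le C^{|S|+1}$. Divide the sample into $K+1$ disjoint groups of size $N:=\lfloor n/(K+1)\rfloor$. The average over distinct indices is the mean, over permutations of the sample, of the averages in which $i_k$ ranges over group $k$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$ for independent centered variables and $1\le p\le2$. Apply it conditionally in each group, at each $y$, and integrate. The term $S$ has expected $L_1$ norm at most $(2N^{1/p-1})^{|S|}[\chi_S]_p$. The total over $|S|\ge2$ is at most

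$$C\sum_{i\ge2}(CKN^{1/p-1})^i=O(n^{2/p-2}\log^6n)$$

Since $p>4/3$, this proves (4).

Let $v(y)$ be the standard deviation of $\chi(\eta_1)(y)$. The mean absolute value of $n^{-1/2}\sum_t\chi(\eta_t)(y)$ is at most $v(y)$ and converges to $\sqrt{2/\pi}\,v(y)$. This also holds when $v(y)=\infty$, by conditioning each shock on a finite partition and applying Jensen's inequality. Dominated convergence, or Fatou's lemma if $V=\infty$, gives the limit of the risk.

For any centered $h$,

$$\mathbb E\Big\|n^{-1/2}\sum_th(\eta_t)\Big\|_1\le[h]_2\tag{12}$$

If $V<\infty$, then $\chi$ is a $[\cdot]_2$-limit of centered kernels of finite rank. The multivariate central limit theorem and (12) give the limit in $L_1$. □

**5.5. Proof of theorem 2.3.** Put $P_a:=\int T_z\,a(z)\psi(z)dz$. For small $t$, the density $\psi(1+ta)$ is stable. Its stationary law $\phi_t$ satisfies

$$\phi_t-\phi=t\sum_{k\ge0}P^kP_a\phi_t$$

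The measures $P_a\phi_t$ have mass zero and a uniformly bounded absolute moment of some positive order. By assumption 2.2(3), the summands are $O(e^{-ck})$ uniformly in $t$. Hence $\|\phi_t-\phi\|_1\to0$ and $(\phi_t-\phi)/t\to\sum_kP^kP_a\phi$. Applying $G$ gives

$$\sqrt n(f_{n,a}-f)\to\mathbb E[\chi a]\quad\text{in total variation}\tag{13}$$

Restrict $a$ to be measurable with respect to a finite partition $\mathcal F$. The resulting finite-dimensional experiments are locally asymptotically normal with score $n^{-1/2}\sum_ta(\eta_t)$. The initial state is negligible, because its law changes by $o(1)$ in total variation.

For a differentiable Banach-valued parameter in such experiments, the local asymptotic minimax theorem bounds the left side of (5) below by the expected norm of the derivative applied to a standard Gaussian vector (van der Vaart and Wellner, 1996, theorem 3.11.5). By (13), that expectation is $\sqrt{2/\pi}\,[\mathbb E(\chi\mid\mathcal F)]_2$. Along refining partitions that generate the Borel sets, it increases to $\sqrt{2/\pi}\,V$.

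For equality we may suppose $V<\infty$. The norm of the remainder in (4) has mean $O(n^{-1/2-c})$ and bounded second moment. The likelihood ratios $\prod_t(1+a(\eta_t)/\sqrt n)$ have bounded moments of every order. By Hölder's inequality, the remainder has mean $o(n^{-1/2})$ under $\mathbb E_{n,a}$. Center the linear term using (13). The pointwise central limit theorem and dominated convergence then give the limiting risk $\sqrt{2/\pi}\,V$ for every $a$. □

**5.6. Proof of theorem 3.1.** A ball of radius $C/\sqrt n$ contains a bounded number of grid points, so it suffices to consider deterministic $\theta_n$. The bounds in theorems 2.1 and 2.2 are uniform near $\theta_0$. By contiguity, (12) and continuity of $\chi_\theta$, the estimator is absolutely continuous with probability tending to one, and

$$\hat f=f_{\theta_n}+\frac1n\sum_t\chi(\eta_t(\theta_n))+o_P(n^{-1/2})$$

Approximate $\chi$ in $[\cdot]_2$ by finite sums $\sum_ih_i(y)\{a_i(z)-\mathbb Ea_i\}$, with $h_i\in L_1$ and $a_i$ smooth and compactly supported. Assumption 3.1(2) gives the required expansion for each such sum. By (12) and contiguity, the approximation error is arbitrarily small in probability on the $n^{-1/2}$ scale, for both shocks and residuals. The drift terms converge by the Cauchy–Schwarz inequality. Differentiability of $f_\theta$ finishes the proof. □

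**5.7. Proof of theorem 4.1.** We use two consequences of Hölder's inequality for random functions on $\mathbb R$. First,

$$|h|\le C\ \text{ and }\ \int(1+\xi^2)\,\mathbb E|h(\xi)|d\xi\le C\quad\Longrightarrow\quad[h]_2\le C'[h]_1^{1/10}\t\tag{14}$$

Indeed, with $\bar h:=\mathbb E|h|$, we have $\int\bar h^{1/2}\le(\int\bar h)^{1/10}(\int\bar h^{4/9})^{9/10}$, and the last integral is bounded.

Second, if $h\ge0$ and $p=1-\vartheta+\vartheta p'$ with $0<\vartheta<1<p'$, then

$$[h]_p\le\Big(\mathbb E\int h^{p'}\Big)^{\vartheta/p}\Big(\int(\mathbb Eh)^{(1-\vartheta)/(p-\vartheta)}\Big)^{1-\vartheta/p}\tag{15}$$

The last factor is finite if $\mathbb Eh$ has a two-sided exponential moment.

*The state.* Stationarity implies $\sum b_i<1$. Put $d:=\max(d_1,d_2)$, pad the coefficients with zeros, and let $\bar\omega:=\omega/(1-\sum b_i)$. Let $W_t$ be the stationary solution of $W_t=Y_t^2+\sum b_iW_{t-i}$. Then

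$$\sigma_t^2=\bar\omega+\sum_ia_iW_{t-i},\qquad W_t=\sum_ib_iW_{t-i}+\sigma_t^2\eta_t^2$$

Take $X_t:=(W_t,\dots,W_{t-d+1})\in[0,\infty)^d$. Then $X_t=A(\eta_t)X_{t-1}+\bar\omega\eta_t^2\mathbf e_1$, where $A(z)$ is the companion matrix with first row $(b_i+a_iz^2)_i$. Positivity of the coefficients gives

$$1+|X_{t-1}|\le C\sigma_t^2\tag{16}$$

This is immediate if $d_1=d$, and otherwise follows from $W_t\ge b_1W_{t-1}$.

*Assumptions 2.1–2.3.* Let $M_k:=A(\eta_0)\cdots A(\eta_{-k+1})$. Finiteness of $X_0$ implies $\eta_{-k}^2M_k\mathbf e_1\to0$ almost surely. By the conditional Borel–Cantelli lemma, $M_k\mathbf e_1\to0$. With $\mathbf e_{d+1}:=0$, we have

$$M_{k+1}\mathbf e_i=(b_i+a_i\eta_{-k}^2)M_k\mathbf e_1+M_k\mathbf e_{i+1}$$

so downward induction on $i$ gives $M_k\to0$. If products of IID matrices with $\mathbb E\log^+|A|<\infty$ tend to zero almost surely, their top Lyapunov exponent is negative (Bougerol and Picard, 1992, lemma 2.1). Thus assumption 2.2(2) holds for large $\ell$.

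Take $\Sigma=\emptyset$ and $j(z)=\min(1,b_d+a_dz^2)$. The derivative of the state with respect to its last $d$ shocks is triangular, with diagonal entries $2\sigma_t^2\eta_t$. The required negative moments exist because $\psi$ is bounded and $\sigma_t^2\ge\bar\omega$.

The density $h_0$ of $\eta_1^2$ satisfies $h_0(x)\le C\min(x^{-1/2},x^{-1})$, and its variation on $[x,\infty)$ is at most $Cx^{-1/2}$. Together with the condition on $\psi'$, this gives

$$\|\operatorname{law}(A+B\eta_1^2)-\operatorname{law}(A'+B'\eta_1^2)\|_1\le C\big(|A-A'|^{1/2}+|B-B'|\big)\tag{17}$$

for scalars $A,A'$ and for $B,B'$ bounded away from zero. Coupling $d$ successive steps yields $\|P^d\delta_x-P^d\delta_{x'}\|_1\le C|x-x'|^{1/2}$. Lemma 5.1 now gives assumption 2.2(3). The remaining conditions are immediate.

*Assumption 2.4.* The norms $[\cdot]_p$ are unchanged by the substitution $\xi=\log y^2$ on each half-line. It therefore suffices to bound conditional densities of $\log Y_0^2$, a variable with a two-sided exponential moment. If $0\notin S$, these densities are bounded by $\sup_x xh_0(x)$.

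If $0\in S$, the conditional density is a translate of that of $\log\sigma_0^2$. Let $k\le|S|$ be the least lag outside $S$. We can write $\sigma_0^2=A+B\eta_{-k}^2$, where $A$ and $B$ depend on the other shocks and

$$A\le C^k(1+|X_{-k-1}|)\prod_{0<i<k}(1+\eta_{-i}^2),\qquad B\ge a_1^k\sigma_{-k}^2\prod_{0<i<k}\eta_{-i}^2$$

By (16), $A/B\le C^k\prod_{0<i<k}(1+\eta_{-i}^{-2})$. Given the other shocks, the density $h$ of $\log\sigma_0^2$ satisfies, for $p'<2$,

$$\int h^{p'}=\mathbb E_\eta\big\{h_0(\eta^2)(\eta^2+A/B)\big\}^{p'-1}\le C\{1+(A/B)^{p'-1}\}$$

For $p'<3/2$, the expectation of this bound is at most $C^k$. Jensen's inequality and (15) give assumption 2.4 with $p=7/5$.

*The value of $V$.* By (3) and (14), $\sum_{k\ge1}[\chi_k]_2<\infty$. It remains to study the density $q$ of $\log\sigma_0^2$, which determines $\chi_0$.

Write $\sigma_0^2=R+a_1\sigma_{-1}^2\eta_{-1}^2$, where $R$ is a function of $X_{-2}$. By (16), $R\le C\sigma_{-1}^2$. Use $h_0(x)\le C/x$ when $R\le y/2$, and $h_0(x)\le Cx^{-1/2}$ otherwise, to obtain

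$$q(\log y)\le C\,\mathbb E\Big[\Big(\frac y{y-R}\Big)^{1/2};\,R<y\Big]\tag{18}$$

Unless the model is ARCH(1), $a_2+a_1b_1>0$ and

$$R=R'+(a_2+a_1b_1)\sigma_{-2}^2\eta_{-2}^2$$

where $R'\le C\sigma_{-2}^2$ is a function of $X_{-3}$. We also have $\int_0^th_0(x)(t-x)^{-1/2}dx\le C\min(1,t^{-1/2})$. Conditioning on $X_{-3}$ in (18) and rescaling by $\sigma_{-2}^2$ shows that $q$ is bounded. By (14), $V<\infty$. This proves part 1.

*Part 2.* For ARCH(1), $R=\omega$, so $q(\xi)\le C\max\{1,(\xi-\log\omega)^{-1/2}\}$ on its support. The part of $q$ above $\sqrt n$ has mass $O(n^{-1/2})$. By Cauchy–Schwarz, the rest gives a kernel whose squared $[\cdot]_2$ norm is at most

$$C\int(1+\xi^2)\min(q,\sqrt n)^2d\xi\le C\log n$$

The upper bound follows from (4) and (12). It is uniform over $\Psi_k$, because all the estimates depend only on the law of $\eta_1^2$, which odd perturbations preserve.

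For the lower bound, $\psi(0)>0$ implies that $f$ is bounded below near zero. Hence the density of $\sigma_0$ satisfies $f_\sigma(x)\ge c(x-\sqrt\omega)^{-1/2}$ just to the right of $\sqrt\omega$. This makes $[\chi_0]_2$, and so $V$, infinite.

Divide $[\delta,2\delta]$ into $N:=\lceil n^{1/(2k+1)}\rceil$ equal cells. On cell $i$ place a rescaled copy $h_i$ of a fixed nonnegative smooth bump, with height $c\sqrt{N/n}$, and extend it as an odd function. For small $c$, every $\psi+\sum_i\tau_ih_i$ with $\tau_i=\pm1$ belongs to $\Psi_k$. The law of $\sigma_0$ is unchanged, so the target density at $y>0$ is exactly

$$f(y)+\sum_i\tau_ig_i(y),\qquad g_i(y):=\int_0^\infty h_i(z)f_\sigma(y/z)\frac{dz}z$$

If $y/\sqrt\omega$ is in cell $i\ge N/2$, then $g_{i-l}(y)\ge c(nl)^{-1/2}$ for $1\le l\le cN$. Thus $\sum_ig_i(y)^2\ge c\log n/n$ on a fixed interval.

Give the signs independent uniform priors. They are also independent under the posterior, because the $h_i$ have disjoint supports. Let $\tau'$ be a second posterior draw. Flipping one sign changes the sample law by a bounded chi-square divergence, so $\mathbb P(\tau_i\ne\tau_i')\ge c$. By symmetrization and Khintchine's inequality, the Bayes absolute error at $y$ is at least

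$$\tfrac12\mathbb E\Big|\sum_i(\tau_i-\tau_i')g_i\Big|\ge c\,\mathbb E\Big(\sum_ig_i^2\mathbb 1\{\tau_i\ne\tau_i'\}\Big)^{1/2}\ge c\Big(\sum_ig_i^2\Big)^{1/2}$$

Integrating over $y$ proves part 2.

*Part 3.* The preceding bounds are locally uniform in $\theta=(\omega,a,b)$. For a fixed shock sequence, $\sigma_0^2$ is a power series in $\theta$ with nonnegative coefficients. Its logarithm is therefore smooth and convex in the coordinatewise logarithm of $\theta$, and is square integrable near $\theta_0$. Convexity bounds its local Lipschitz constant by its values at finitely many points. So $\log\sigma_0$ is differentiable in mean square.

The map $x\mapsto\psi_x$ is continuously differentiable in $L_1$ with bounded derivative. Hence $f_\theta$ is differentiable, and each $\chi_{k,\theta}$ with $k\ge1$ is continuous in $[\cdot]_1$. The same continuity holds for $k=0$ by (17). Outside ARCH(1), (3) and (14) give continuity of $\chi_\theta$ in $[\cdot]_2$.

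The convexity argument also applies to the volatility computed at $\theta$ from the infinite observed past. Call the gradient of its logarithm $Z_t$. Initial values have an effect that decays geometrically, almost surely and locally uniformly in $\theta$. Hence $\eta_t(\theta_n)=e^{x_t}\eta_t$, where $x_t$ is predictable and

$$\sum_{t\le n}x_t^2=O_P(1),\qquad\sum_{t\le n}\big|x_t+Z_t^\top(\theta_n-\theta_0)\big|=o_P(\sqrt n)$$

Also, $\max_{T<t\le n}|x_t|$ is small with high probability when $T$ and then $n$ are large.

Given the past at time zero, the likelihood ratio of the residuals to an IID sample is $\prod_t(\psi_{x_t}/\psi)(\eta_t(\theta_n))$. Its first $T$ factors are tight because $\psi$ is positive and continuous. Each later factor has conditional mean at most $e^{Cx_t^2}$ while $|x_t|$ is small. A stopped supermartingale bound shows that the product is tight, which gives contiguity.

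Taylor's formula, the ergodic theorem and integration by parts give the expansion in assumption 3.1(2), with $s(z)=\{1+z\psi'(z)/\psi(z)\}\mathbb EZ_0$. This function is square integrable by Fatou's lemma and the condition on $\psi_x$.

For ARCH(1), contiguity transfers the bound $O_P(\sqrt{\log n/n})$ to each sequence $\theta_n$, and $\|f_{\theta_n}-f\|_1=O(n^{-1/2})$. Discretization finishes the proof. □

**5.8. Proof of theorem 4.2.** Take $X_t=Y_t$ and $G=H$. The bound $\|P\delta_x-P\delta_{x'}\|_1\le C|x-x'|$ and contraction give assumption 2.2. Assumption 2.1 is immediate. The density $f$ is bounded, continuous and positive, with finite variance.

In part 1, assumption 2.3 holds with $\Delta=1$, with $j$ constant, and with $\Sigma$ given by the breakpoints of $m$. Let $k\le|S|$ be the least lag outside $S$. The conditional density of $Y_{-k}$ is at most $\sup\psi$, and each later step multiplies this bound by at most $C$. Hence $f_S\le C^{|S|+1}$, and $[f_S]_2\le C^{|S|+1}\int\sqrt f$. This gives assumption 2.4. By (3) and (14), $V<\infty$.

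In part 2, $m(Y_0)$ has a density $q$, and $\chi_0(z)=q(\cdot-z)-f$. For $k\ge1$,

$$\|\chi_k(z)\|_\infty\le\|\psi\|_\infty\|P^{k-1}(T_z\phi-\phi)\|_1\le Ce^{-ck}(1+|z|)$$

so the sum of these terms is square integrable at each $y$.

For small $t$, an interval of length $Ct^2$ around a critical value of $m$ has $q$-mass at least $ct$. By Cauchy–Schwarz, $\int q^2\ge c$ on each of these shrinking intervals, so $q$ is not locally square integrable. Since $\psi$ is positive and continuous, $\mathbb Eq(y-\eta_1)^2=\infty$ for every $y$. Hence $V=\infty$. □
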